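# Ordinal-Poisson Causal Discovery with Arbitrary Overdispersion and Unknown Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study causal graphs with count, ordinal and continuous nodes. Each node responds to a linear function of its parents, and every noise law is unknown and nonparametric. In particular, a count is Poisson only after conditioning on an unobserved multiplier with an arbitrary distribution. We prove that, for two variables, the direction of an edge with a count endpoint is identifiable with exactly one exception: Besag's auto-Poisson distribution. Thus the Poisson law plays the role for log-linear counts that the Gaussian law plays for linear models, and any overdispersion of the effect guarantees identifiability. We extend the result to any number of nodes, at every parameter value and without faithfulness. Two graphs for the same distribution must either disagree on an edge with no count endpoint, or contain an auto-Poisson star at a source. We also give a strongly consistent estimator for ordinal-count graphs.**

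***Index Terms*—causal discovery, identifiability, overdispersion, mixed Poisson distributions, ordinal data**

## I. Introduction

Observational data determine a causal graph only under assumptions on the mechanisms. For continuous data, one can assume linearity and leave the noise laws unspecified. The graph is then identifiable when the noise is non-Gaussian [2]. The corresponding results for log-linear counts prescribe the conditional distribution, and usually the source of identifiability is the prescribed relation between mean and variance [3]–[5]. This is a fragile assumption. The number of viruses recorded for a host species, for example, also depends on sampling effort and other unrecorded factors. Such extra-Poisson variation can invalidate the variance comparison [6].

In this work, we remove the distributional assumption. A count is Poisson given its parents and an unobserved multiplier, called its *frailty*, whose law is arbitrary. An ordinal variable follows a cumulative link model whose link is arbitrary. We ask which causal directions survive.

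Shaska, Mitra, Wang and Johnson [1] combined the ordinal model of [7] with the Poisson model of [3]. They proved generic identifiability for two nodes and conjectured it for larger graphs. Their result was extended to exponential families in [8]. Mishra and Mitra [9] then oriented edges between ordered-logit and one-parameter exponential-family nodes at every parameter value, including in larger graphs. Other parametric families are treated in [4], [5], [10], [11].

Two recent papers allow a nonparametric component. Song, Park and Park [12] identify semiparametric generalized linear models through the curvature of the log-probability. Their conditionals are exponential tilts of one base measure, which Poisson-lognormal and zero-inflated Poisson conditionals are not. Gao, Cai and Hara [13] show that non-Poisson innovations identify an additive thinning model. That model has no inhibitory effects, which are the hard case here. To our knowledge, no earlier result allows an arbitrary frailty in the log-linear model.

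Our contributions are as follows:

1. We characterize the pairs with a count variable that fit the model in both directions. The only one is the auto-Poisson law of Besag [14]. The characterization was known when both conditionals are assumed exactly Poisson [15]. We derive that assumption as a conclusion.
2. We prove identifiability for any number of nodes, with explicit exceptions and no genericity or faithfulness assumption. For ordinal-count graphs we also show that, within a Markov equivalence class, ambiguity among the ordinal nodes does not spread to the count edges.
3. We give a strongly consistent estimator for ordinal-count graphs that needs no knowledge of the frailty laws.

Section II describes the model, and Section III states the results. Section IV gives the estimator, and Section V gives examples. Proofs are in the Appendix.

Notation: $\mathrm{Poi}(y;\lambda)=e^{-\lambda}\lambda^y/y!$. The letters $c,C$ denote positive constants that may change from line to line, except where $c$ indexes children.

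## II. Problem Setup

Let $\mathcal G$ be a directed acyclic graph (DAG) on $X_1,\dots,X_d$, and let $\boldsymbol P_i$ be the vector of parents of $X_i$. Put $\eta_i=\boldsymbol\beta_i^\top\boldsymbol P_i$, where every weight in $\boldsymbol\beta_i$ is nonzero. At a source, $\eta_i=0$. The conditional law $k_i(\cdot\mid\eta_i)$ of $X_i$ is one of three *kernels*.

- *Count*: for $y=0,1,2,\dots$,
$$k_i(y\mid\eta)=\mathbb E\big[\mathrm{Poi}(y;U_ie^{\eta})\big].\tag{1}$$
The frailty $U_i$ is any random variable in $[0,\infty)$ that is not almost surely zero. No moments are assumed.
- *Ordinal*: the values are $1,\dots,L_i$ with $L_i\ge3$, and
$$\mathbb P(X_i\le l\mid\boldsymbol P_i)=F_i(\theta_{i,l}-\eta_i),\qquad \theta_{i,1}<\dots<\theta_{i,L_i-1}.\tag{2}$$
The link $F_i$ is any continuous, strictly increasing distribution function. We regard it as the law of a noise variable $\varepsilon_i$.
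- *Continuous*: $X_i=\eta_i+\varepsilon_i$, where $\varepsilon_i$ has any positive continuous density.

Intercepts are absorbed into $U_i$, $\theta_{i,l}$ and $\varepsilon_i$. A constant frailty gives the Poisson nodes of [1]. Gamma, lognormal and two-point frailties give negative binomial, Poisson-lognormal and zero-inflated Poisson nodes.

**Definition 1.** *A representation of $\mathbb P$ on $\mathcal G$ is a choice of weights and kernels such that $\mathbb P$ has density $\prod_i k_i(x_i\mid\eta_i)$.*

This factorization assumes that there is no hidden confounding. A competing representation may use different weights, frailties, links and noise laws.

We use three elementary facts.

- The joint density is positive and continuous, and each kernel depends on every one of its parents.
- Fixing all parents but one leaves a kernel of the same kind with a single weight.
- A Poisson mixture determines its mixing law, because its generating function at $t$ is the Laplace transform of that law at $1-t$.

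Two DAGs are *Markov equivalent* if they have the same skeleton and the same unshielded colliders. In that case the same distributions factorize along both [16].

## III. Main Results

### A. Definitions

**Definition 2.** *An auto-Poisson star consists of a count source $Y$ and a nonempty set $\mathcal C$ of its count children, each having $Y$ as its only parent, with joint law*
$$\mathbb P(y,\boldsymbol x_{\mathcal C})\propto\frac{\Lambda^y}{y!}\prod_{c\in\mathcal C}\frac{\lambda_c^{x_c}\,q_c^{\,yx_c}}{x_c!},\qquad \Lambda,\lambda_c>0,\quad 0<q_c<1.\tag{3}$$

This is a very special configuration. The children are exactly Poisson and have negative weights. The source has mass function proportional to $\Lambda^y\exp(\sum_c\lambda_cq_c^y)/y!$, so its frailty is bounded and has infinitely many atoms (see Appendix VII-C). A Poisson, negative binomial, Poisson-lognormal or zero-inflated Poisson source is never the center of a star.

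**Definition 3.** *A noise variable $\varepsilon$ is thin if $\mathbb P(|\varepsilon|>t)\le\exp(-e^{ct})$ for some $c>0$ and all large $t$.*

Gaussian, logistic, Gumbel and Student laws are not thin.

### B. Two Nodes

**Theorem 1.** *Let $X$ and $Y$ be dependent, with a positive joint density. Suppose that both conditional laws, of $Y$ given $X$ and of $X$ given $Y$, are kernels.*

1. *If one variable is a count, then both are counts, both frailties are constant, and for some $\lambda,\mu>0$ and $0<q<1$,*
$$\mathbb P(x,y)\propto\frac{\lambda^x\mu^yq^{xy}}{x!\,y!}.\tag{4}$$
2. *If one variable is ordinal and the other is continuous, then both noise variables are thin.*
3. *If both are continuous, then both noise variables are Gaussian.*

*Proof.* See Appendix VII-B. □

Part 3 is classical. Part 1 is its counterpart for counts, and it is sharp because (4) has a representation in each direction. Nothing is assumed about the marginals, which lets us apply the theorem after conditioning.

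### C. General Graphs

**Theorem 2.** *Suppose that $\mathbb P$ has representations on two different DAGs $\mathcal G$ and $\mathcal G'$, and that the one on $\mathcal G$ has no auto-Poisson star. Then some edge $X_i\to X_j$ of $\mathcal G$ is reversed in $\mathcal G'$ and is of one of the following kinds:*

- *(a) both endpoints are ordinal;*
- *(b) both endpoints are continuous, and $\varepsilon_j$ is Gaussian;*
- *(c) one endpoint is ordinal, the other is continuous, and $\varepsilon_j$ is thin.*

*Proof.* See Appendix VII-D. □

**Corollary 1.** *If a representation on $\mathcal G$ has no auto-Poisson star and no edge of kinds (a)–(c), then $\mathbb P$ determines $\mathcal G$. It also determines the weights and the frailty law of every count node.*

*Proof.* The first claim is Theorem 2. Given $\mathcal G$, we know the law of $U_ie^{\eta_i}$ for every parent configuration. Comparing these laws gives $\boldsymbol\beta_i$, and then the law of $U_i$. □

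In particular, a DAG of counts alone is identifiable unless it contains an auto-Poisson star.

With an unknown link, an edge between two ordinal nodes can be truly ambiguous (Section V). The next result confines that ambiguity.

**Theorem 3.** *Let every node be ordinal or a count. Suppose that $\mathbb P$ has representations on Markov equivalent DAGs $\mathcal G$ and $\mathcal G'$, and that the one on $\mathcal G$ has no auto-Poisson star. Then every edge with a count endpoint has the same direction in both graphs.*

*Proof.* See Appendix VII-E. □

The model of [1] has constant frailties and therefore has no stars. Theorems 2 and 3 apply to it at every parameter value with positive probabilities and nonzero weights, even against competitors with arbitrary frailties and links.

The proofs treat the two signs of a weight differently. A positive effect of one count on another conflicts with the log-convexity of Poisson mixtures. A negative effect need not, as (4) shows. For negative effects we first prove that both frailties are bounded, then locate the top atoms of one frailty, and finally show from a second-order expansion that the other is constant.

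## IV. Algorithm for Ordinal-Count Discovery

Let every node be ordinal or a count, and let $\hat{\mathbb P}_n$ be the empirical mass function of $n$ independent observations. Let $\mathcal F_m$ be the set of links having a density with
$$m^{-1}\exp(-e^{m|t|})\le F'(t)\le m/(1+t^2)\quad\text{almost everywhere}.$$
The union of these sets contains the logit, probit, complementary log-log and Cauchy links.

For a DAG $\mathcal H$, let $\mathcal K_m(\mathcal H)$ be the set of laws with a representation on $\mathcal H$ in which:

- weights have absolute values in $[1/m,m]$;
- thresholds lie in $[-m,m]$ and are at least $1/m$ apart;
- links lie in $\mathcal F_m$.

Frailties are unrestricted. In place of the BIC used in [1], which needs a finite parameter count, we use a penalized distance:
$$\hat{\mathcal G}_n=\arg\min_{\mathcal H}\ \min_{m\ge1}\Big\{\inf_{\mathbb Q\in\mathcal K_m(\mathcal H)}\|\mathbb Q-\hat{\mathbb P}_n\|_\infty+m\,n^{-1/3}\Big\}.\tag{5}$$

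**Theorem 4.** *Suppose that $\mathbb P$ has a representation on $\mathcal G$ with links in $\bigcup_m\mathcal F_m$. Almost surely, for all large $n$, $\mathbb P$ has a representation on $\hat{\mathcal G}_n$. Under the conditions of Corollary 1, $\hat{\mathcal G}_n=\mathcal G$ for all large $n$.*

*Proof.* See Appendix VII-F. □

The argument is the topological one of Dembo and Peres [17]. It gives consistency, but no rate and no efficient search.

## V. Examples

The examples below are exact. We report no simulations.

### A. Three-Node Structures

Consider the path $X_1-X_2-X_3$ with $X_2$ a count and the other nodes of any kind. Unless there is a star, Corollary 1 separates the two mediators, the confounder and the collider, whatever the noise laws.

In the mediator and confounder experiments of [1], $X_1$ and $X_2$ are ordinal and $X_3$ is a count. Theorem 3 orients $X_2\to X_3$ within the equivalence class without knowledge of the links or the frailty.

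### B. Non-Identifiable Graphs

*Stars.* A star with one child has law (4). Its edge can be reversed inside any larger graph, leaving all other kernels unchanged.

Stars with several children cannot be omitted from Theorem 2 either. Given (3), add a node $W$ that is Poisson with mean $\Lambda\prod_cq_c^{x_c}$ given $\boldsymbol x_{\mathcal C}$. This is also the conditional law of $Y$ given $\boldsymbol x_{\mathcal C}$, so the joint law is symmetric in $Y$ and $W$. It has representations on both $Y\to\mathcal C\to W$ and $W\to\mathcal C\to Y$.

*Two ordinal nodes.* Let $\mathbb P(x,y)\propto1+(x-2)(y-2)/4$ on $\{1,2,3\}^2$. Take weight $1$ and thresholds $0$ and $3$. Then (2) asks for $F(-3),\dots,F(2)$ to equal $3/12,\,4/12,\,5/12,\,7/12,\,8/12,\,9/12$, and such a link exists. By symmetry both directions fit. The same holds for all nearby tables.

*Binary nodes.* If $A$ is binary and $Y$ given $A$ is Poisson, then $Y$ is a Poisson mixture and $A$ given $Y$ is logistic. So the assumption $L_i\ge3$ is needed.

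## VI. Conclusions

Causal discovery for log-linear counts does not require a known dispersion law. With arbitrary frailties and links, the only two-node exception involving a count is the auto-Poisson law. In larger graphs, a second representation must reverse an edge with no count endpoint, unless an auto-Poisson star sits at a source.

We have not determined whether the thin-noise exception really occurs, or exactly which stars with several children can be reversed. Finite-sample rates and efficient algorithms also remain open.

## VII. Appendix

### A. Three Lemmas

**Lemma 1.** *Let $Y$ be a count with positive mass function. Suppose that, given $X=x$, it is a Poisson mixture whose mixing law depends on $x$ in any way. Then the law of $X$ given $Y$ is neither a continuous kernel with nonzero weight nor a count kernel with positive weight.*

*Proof.* Suppose otherwise, and let $\beta$ be the weight. We claim that there are $\delta>0$, an integer $k\ge1$ and sets $B_y$ such that, for all large $y$,
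$$\mathbb P(X\in B_y\mid y)\ge\delta,\qquad \mathbb P(X\in B_y\mid y\pm k)\le\delta/2.$$
For a continuous kernel, take $B_y=\beta y+[-1,1]$ and $k$ large.

For a count kernel with frailty $U$, choose $K$ with $\mathbb P(1/K<U<K)=2\delta>0$, and take $B_y=e^{\beta y}[1/K,K]$. Given $Y=y+j$, the variable $Xe^{-\beta y}$ converges in law to $Ue^{\beta j}$ as $y\to\infty$. Also $\mathbb P(Ue^{\pm\beta k}\in[1/K,K])\to0$ as $k\to\infty$. This proves the claim.

For each set $B$, the sequence $y!\,\mathbb P(Y=y,X\in B)$ is the moment sequence of a measure on $[0,\infty)$, so it is log-convex. Put $a_y=y!\,\mathbb P(Y=y)$ and apply this to $B_y$. We get $a_{y-k}a_{y+k}\ge4a_y^2$ for all large $y$. Hence $\log a_y$ grows quadratically along an arithmetic progression, contradicting $a_y\le y!$. □

**Lemma 2.** *Let $Y_s$ be a Poisson mixture with intensity $sU$, and let $0<q<1$. If $\mathbb P(Y_q=y)=o(\mathbb P(Y_1=y))$ as $y\to\infty$, then $U$ has all moments.*

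*Proof.* Put $T(y)=\mathbb P(Y_1\ge y)$, so that $\mathbb P(Y_q\ge y)=o(T(y))$. The variable $Y_q$ is a binomial thinning of $Y_1$. With $K=\lceil2/q\rceil$, this gives $\mathbb P(Y_q\ge y)\ge T(Ky)/2$ for large $y$. Thus $T(Ky)=o(T(y))$, and $T$ decays faster than every power. The factorial moments of $Y_1$ are the moments of $U$. □

Let $A$ take values in $\{1,\dots,L\}$. Call positive conditional laws $\mathbb P(A=\cdot\mid y)$, $y=0,1,\dots$, *banded* if, possibly after reversing the labels, there is an integer $k\ge1$ such that
$$\mathbb P(A=L\mid y)\to1,\qquad \mathbb P(A=1\mid y)\ge\mathbb P(A=L-1\mid y+k)\ \text{ for all }y.\tag{6}$$
An ordinal kernel with a nonzero weight on $y$ is banded. It stays banded if the predictor is shifted by a bounded random amount whose law depends on $y$. Indeed, reverse the labels so that the weight $\beta$ is positive. For every $l<L$,
$$F(-C-\beta y)\le\mathbb P(A\le l\mid y)\le F(C-\beta y),$$
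and any $k\ge2C/\beta$ gives (6).

**Lemma 3.** *If $L\ge3$ and $A$ given $Y$ is banded, then $Y$ given $A$ is not a count kernel.*

*Proof.* Suppose that it is, with weight $\beta$, and put $P_l(y)=\mathbb P(Y=y\mid A=l)$. By (6), $P_l(y)=o(P_L(y))$ for $l<L$. Stochastic ordering then forces $\beta>0$. Let $q=e^{-\beta}$, and let $W$ be the intensity at level $L$. By Lemma 2, $W$ has all moments.

Write $\mathbb E_y$ for expectation after reweighting the law of $W$ by $w^ye^{-w}$. By Jensen's inequality,
$$C\ge\frac{P_{L-1}(y)}{P_L(y)}=q^y\,\mathbb E_y\big[e^{(1-q)W}\big]\ge q^ye^{(1-q)\mathbb E_y[W]}.$$
So $\mathbb E_y[W]\le C(y+1)$, and $P_L(y+1)/P_L(y)=\mathbb E_y[W]/(y+1)$ is bounded. Since $\mathbb P(Y=y)$ is comparable to $P_L(y)$, the inequality in (6) gives
$$P_1(y)\ge c\,P_{L-1}(y+k)\quad\text{for all }y.\tag{7}$$

Let $Z=qW$, the intensity at level $L-1$. Multiply (7) by $y(y-1)\cdots(y-n+1)$ and sum over $y$. The left side becomes $q^{(L-2)n}\mathbb E[Z^n]$. For the right side, let $N$ be Poisson with mean $z$. Jensen's inequality gives
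$$\sum_{y\ge n}\frac{y!}{(y-n)!}\mathrm{Poi}(y+k;z)=z^{n+k}\,\mathbb E\Big[\prod_{j=1}^k\frac1{N+n+j}\Big]\ge z^n\Big(\frac z{z+n+k}\Big)^k.$$
Choose $z_0>0$ with $\mathbb P(Z\ge2z_0)>0$. For large $n$, the event $Z\ge z_0$ carries at least half of $\mathbb E[Z^n]$. We obtain $q^{(L-2)n}\ge c\,n^{-k}$ for all large $n$, which is false because $L\ge3$. □

### B. Proof of Theorem 1

Both weights are nonzero, since the variables are dependent.

**Part 1.** Lemmas 1 and 3 exclude a continuous or ordinal partner. So let $Y$ given $x$ have intensity $Vq^x$, and let $X$ given $y$ have intensity $Ur^y$. Lemma 1, applied in both directions, gives $q,r<1$. Define
$$m_y(s)=\mathbb E[V^ye^{-sV}],\qquad n_x(t)=\mathbb E[U^xe^{-tU}].$$
With $a_x=x!\,\mathbb P(X=x)$ and $b_y=y!\,\mathbb P(Y=y)$, the two factorizations give
$$a_x\,q^{xy}\,m_y(q^x)=b_y\,r^{xy}\,n_x(r^y).\tag{8}$$

*Step 1: $q=r$, and both frailties are bounded.* As $y\to\infty$, $\mathbb P(X=0\mid y)\to1$. Hence $\mathbb P(Y=y\mid X=1)=o(\mathbb P(Y=y\mid X=0))$, and Lemma 2 shows that $V$ has all moments. By symmetry, so does $U$.

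Divide the case $x=1$ of (8) by the case $x=0$:
$$q^y\,\frac{m_y(q)}{m_y(1)}=\frac{a_0}{a_1}\,r^y\,\frac{n_1(r^y)}{n_0(r^y)}\sim c\,r^y\qquad(y\to\infty).$$
Since $m_y(q)\ge m_y(1)$, we get $q\le r$. By symmetry $q=r$, and so $m_y(q)/m_y(1)$ is bounded.

This ratio is the mean of $e^{(1-q)V}$ after reweighting by $v^ye^{-v}$. The reweighted laws escape to infinity if $V$ is unbounded. Hence $V$ is bounded, and likewise $U$. Equation (8) now reads
$$n_x(q^y)/m_y(q^x)=a_x/b_y.\tag{9}$$

*Step 2: the top of the support of $U$.* We use the following fact. If a finite measure on $[0,1]$ has $x$th moment $\sum_{j=0}^Je_jq^{jx}+o(q^{Jx})$, then its restriction to $[q^J,1]$ is $\sum_je_j\delta_{q^j}$. Indeed, the mass at $1$ is $e_0$. If $J\ge1$, the remainder has moments $O(q^x)$ and so lives on $[0,q]$, and we rescale and repeat.

Let $H$ be the law of $U$, let $\lambda>0$ be the maximum of its support, and put $s=q^x$. By (9), $n_x(q)/n_x(1)$ is a constant times $m_1(s)/m_0(s)$, which is analytic at $s=0$. The limit of the ratio as $x\to\infty$ is $e^{(1-q)\lambda}$. Therefore
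$$\int\Big(\frac u\lambda\Big)^x\big(e^{(1-q)\lambda}-e^{(1-q)u}\big)e^{-u}\,dH(u)=N_x\big(d_1s+d_2s^2+O(s^3)\big),\tag{10}$$
where $N_x=\int(u/\lambda)^xe^{-u}\,dH(u)$ and $d_1,d_2$ are real constants.

Since $N_x$ converges, the fact with $J=1$ shows that $H$ has no mass in $(q\lambda,\lambda)$. So $\lambda$ is an atom, and $N_x=N_\infty+N's+o(s)$ for some $N'$. Substituting this in (10), the fact with $J=2$ shows that $H$ has no mass in $(q^2\lambda,q\lambda)$.

Put $h_j=H(\{q^j\lambda\})/H(\{\lambda\})$ and $E_y=\exp((1-q)\lambda q^y)$. For fixed $y$, as $x\to\infty$,
$$n_x(q^y)=H(\{\lambda\})\,\lambda^xe^{-\lambda q^y}\big(1+h_1E_ys+h_2E_yE_{y+1}s^2+o(s^2)\big).\tag{11}$$

*Step 3: comparison of coefficients.* Put $\rho_y=\mathbb E[V^{y+1}]/\mathbb E[V^y]>0$. Then
$$m_y(s)=\mathbb E[V^y]\big(1-\rho_ys+\tfrac12\rho_y\rho_{y+1}s^2+O(s^3)\big).\tag{12}$$
Insert (11) and (12) into the logarithm of (9). The right side is a function of $x$ plus a function of $y$, so the coefficients of $s$ and $s^2$ do not depend on $y$:
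$$h_1E_y+\rho_y=\kappa_1,\qquad h_2E_yE_{y+1}-\tfrac12h_1^2E_y^2-\tfrac12\rho_y(\rho_{y+1}-\rho_y)=\kappa_2.$$
Here $\kappa_1>0$. Eliminating $\rho_y$ and $\rho_{y+1}$ gives
$$\big(h_2-\tfrac12h_1^2\big)E_yE_{y+1}-\tfrac12\kappa_1h_1(E_y-E_{y+1})=\kappa_2.$$
With $t=(1-q)\lambda q^y$, this is a linear relation among $e^{(1+q)t}$, $e^t$, $e^{qt}$ and $1$. It holds along a sequence tending to $0$, and hence identically. These functions are linearly independent, so $h_1=0$.

Then $\rho_0=\rho_1$, which says that $V$ has zero variance. By symmetry $U$ is constant too, and (8) gives (4).

**Part 2.** Let $A$ be the ordinal variable and $X$ the continuous one. Write
$$p_l(x)=\mathbb P(A=l\mid x)\propto\mathbb P(A=l)\,f(x-\beta l),\qquad \mathbb P(A\le l\mid x)=F(\theta_l-\beta'x).$$
Each weight has the sign of the covariance of $A$ with a bounded, strictly increasing function of $X$. After relabeling, we may therefore assume $\beta,\beta'>0$.

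The function $\phi(x)=F(\theta_{L-1}-\beta'x)$ decreases to $0$. For large $x$ and every $l<L$,
$$\frac{p_l(x)}{p_{l+1}(x)}=c_l\,\frac{p_{L-1}(x+\beta(L-1-l))}{p_L(x+\beta(L-1-l))}\le C\phi(x).$$
Since $L\ge3$, this gives $p_1(x)\le C\phi(x)^2$. But $p_1(x)=\phi(x+\kappa)$, where $\kappa=(\theta_{L-1}-\theta_1)/\beta'>0$. Iterating $C\phi(x+\kappa)\le(C\phi(x))^2$ gives $\phi(x)\le\exp(-e^{cx})$ for large $x$. This bounds the lower tail of $F$.

The same ratio bound with $l=L-1$ gives $f(t+\beta)\le C\phi(t+\beta L)f(t)$ for large $t$. Integration bounds the upper tail of $f$ in the same way. Applying the argument to $(L+1-A,-X)$ bounds the other two tails.

**Part 3.** The Darmois–Skitovich theorem [18] states that if two linear forms in independent variables are independent, then each variable with a nonzero coefficient in both forms is Gaussian. Up to constants, $Y=\beta X+\varepsilon$ and $\varepsilon'=(1-\beta\beta')X-\beta'\varepsilon$ are such forms. So $\varepsilon$ is Gaussian, and by symmetry so is $\varepsilon'$. □

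### C. Counts That Look Like Sinks

We use an observation from [19]. Suppose that a positive density factorizes along a DAG. Let $X$ be the last child of $Y$ in a topological order, and let $S$ consist of the predecessors of $X$ other than $Y$. The law of $X$ given $(Y,S)$ is its own factor. No later factor involves $y$, so the law of $Y$ given $(X,S)$ equals its law given all other variables. We call $(X,Y)$, with $S$ fixed, the *last-child pair*.

**Proposition 1.** *Let a positive continuous density factorize along a DAG, with kernels at all count and continuous nodes. Let $Y$ be a count node with at least one child. Suppose that:*

- *the factor of each ordinal child of $Y$ has at least three levels and is banded in $y$, for all values of the other parents;*
- *the law of $Y$ given all other variables is a count kernel, with a linear predictor in those variables.*

*Then $Y$ and its children form an auto-Poisson star.*

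*Proof.* Apply Lemma 3 and Theorem 1 to the last-child pair. They show that the law of $Y$ given all other variables $\boldsymbol x$ has a constant frailty. Hence, for some $\alpha$, $\boldsymbol b$ and $g$,
$$\log k_Y(y\mid\eta_Y)+\sum_c\log k_c=y(\alpha+\boldsymbol b^\top\boldsymbol x)-\log y!+g(\boldsymbol x),\tag{13}$$
where $c$ runs over the children of $Y$ and $k_c$ is the factor of $c$.

*Step 1: every child is a count with constant frailty and a negative weight on $Y$, and is not a parent of another child.* We use induction backward along the topological order. Let $W$ be a child, and assume the claim for all later children.

Fix the predecessors of $W$ other than $Y$. Then $W$ given $Y$ follows its own factor. Also $Y$ given $W$ is a Poisson mixture, obtained by averaging over the later variables. By Lemma 1, $W$ is not continuous, and if it is a count then its weight $\beta$ on $Y$ is negative.

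Now fix all variables except $w$ and $y$. A later child $c$ contributes $-\lambda_cq_c^y\rho_c^w$ to (13), plus terms that do not involve both $w$ and $y$. Here $\lambda_c,\rho_c>0$ and $0<q_c<1$, and $\rho_c=1$ exactly when $W$ is not a parent of $c$. The factors of $Y$ and of the earlier children do not involve $w$. So, for some real $b$ and positive functions $A,B$,
$$k_W(w\mid y)=A(w)B(y)\exp\Big(bwy+\sum_{c\text{ after }W}\lambda_cq_c^y\rho_c^w\Big).\tag{14}$$
For fixed $w$, the sum tends to $0$ as $y\to\infty$.

Suppose that $W$ is ordinal, with labels as in (6). Then $b>0$, and $k_W(l\mid y)$ is of order $e^{-b(L-l)y}$. For $L\ge3$ this contradicts the inequality in (6).

So $W$ is a count. Its intensity is $s_yU$, where $s_y=s_0e^{\beta y}\to0$. Since $k_W(0\mid y)\to1$, (14) gives $b<0$ and $k_W(w\mid y)=O(e^{bwy})$ for each $w$. On the other hand,
$$k_W(w\mid y)\ge C_w^{-1}\,\mathbb P(1/s_y\le U\le1/s_{y+1}).$$
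Taking $w$ large shows that $U$ has all moments.

Thus $n_w(s)=\mathbb E[U^we^{-sU}]$ has an asymptotic expansion as $s\downarrow0$, given by the formal series
$$\ell_w(s)=\sum_{j\ge0}\frac{(-s)^j}{j!}\,\mathbb E[U^{w+j}],\qquad \ell_w'=-\ell_{w+1}.$$
Comparing $k_W(w+1\mid y)/k_W(w\mid y)$ in (1) and (14) gives $b=\beta$, and then
$$\log\frac{n_{w+1}(s_y)}{n_w(s_y)}=\mathrm{const}_w+\sum_{c\text{ after }W}\lambda_cq_c^y\rho_c^w(\rho_c-1).\tag{15}$$
The right side is a finite linear combination of real powers of $s_y$. By uniqueness of asymptotic expansions, the formal series $P=\log(\ell_1/\ell_0)$ and $Q=\log(\ell_2/\ell_1)$ are polynomials.

The relation $\ell_w'=-\ell_{w+1}$ gives $P'=e^P-e^Q$. This holds as an identity of formal series, and hence of entire functions. Differentiating and eliminating $e^Q$ yields
$$(P'-Q')e^P=P''-P'Q'.$$
If $P$ were nonconstant, then $e^P$ would not be rational. We would get $P'=Q'$ and $P''=(P')^2$, which no nonconstant polynomial satisfies. So $P'=0$ and $P(0)=Q(0)$. This says that $\mathbb E[U]^2=\mathbb E[U^2]$, so $U$ is constant.

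The left side of (15) is now constant in $y$, so the sum on the right is zero. Subtracting the case $w=0$ from the case $w=1$ gives $\sum_c\lambda_cq_c^y(\rho_c-1)^2=0$. Hence every $\rho_c$ equals $1$, which completes the induction.

*Step 2: $Y$ is a source and is the only parent of its children.* By Step 1, (13) becomes
$$y!\,k_Y(y\mid\eta_Y)=B\,\Lambda^y\exp\Big(\sum_c\lambda_cq_c^y\Big),\tag{16}$$
where $B,\Lambda,\lambda_c$ are positive functions of $\boldsymbol x$. Each $\lambda_c$ is the exponential of an affine function of the other parents of $c$, with nonzero coefficients. For real $y$, expand
$$\exp\Big(\sum_c\lambda_cq_c^y\Big)=\sum_\tau\omega_\tau\tau^y.$$
Here $\tau\in(0,1]$ runs over all products of nonnegative integer powers of the $q_c$, and every $\omega_\tau$ is positive. By uniqueness of Poisson mixtures, the law of $U_Ye^{\eta_Y}$ consists of atoms at the points $\Lambda\tau$, with masses $B\omega_\tau e^{\Lambda\tau}$.

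Take a second configuration of $\boldsymbol x$, and mark its quantities with tildes. The two mixing laws differ by a scaling, which must send the largest atom $\Lambda$ to $\tilde\Lambda$. Therefore
$$B\omega_\tau e^{\Lambda\tau}=\tilde B\tilde\omega_\tau e^{\tilde\Lambda\tau}\quad\text{for all }\tau.\tag{17}$$
So $\tilde\omega_\tau/\omega_\tau$ is bounded above and away from zero. It follows that $\sum_c(\tilde\lambda_c-\lambda_c)q_c^y$ is bounded over all real $y$. Letting $y\to-\infty$ shows that it vanishes identically.

Thus $\tilde\omega=\omega$, and (17) at two values of $\tau$ gives $\tilde\Lambda=\Lambda$. The scaling is trivial, so $\eta_Y$ is constant and $Y$ has no parents.

We have also shown that $\sum_c\lambda_c$ is constant. This sum is strictly convex in any variable, other than $Y$, that is a parent of some child. Every variable takes at least three values, so there is no such parent. Multiplying (16) by the kernels of the children gives (3). □

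### D. Proof of Theorem 2

If a node is a sink in both graphs, its law given all other variables is its kernel in both representations. It therefore has the same parents in both, and we delete it. Repeat this as long as possible. Since $\mathcal G\ne\mathcal G'$, we are left with a nonempty node set that is closed under taking parents in both graphs and has no common sink.

Let $Y$ be a sink of the remaining part of $\mathcal G'$. It has a child in the remaining part of $\mathcal G$, and its law given all remaining variables is a kernel. If $Y$ were a count, Proposition 1 would give an auto-Poisson star in $\mathcal G$. So $Y$ is not a count.

The last-child pair $(X,Y)$ in $\mathcal G$ is dependent, and both of its conditionals are kernels. The dependence shows that $X$ is a parent of $Y$ in $\mathcal G'$, so the edge $Y\to X$ is reversed. By Theorem 1, it is of kind (a), (b) or (c). □

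### E. Proof of Theorem 3

Delete sinks of $\mathcal G'$ one at a time. Let $R$ be the set of remaining nodes, and let $Z$ be the next node to be deleted. We prove by induction that:

- if $Z$ is ordinal, it has no count child in $\mathcal G[R]$;
- if $Z$ is a count, it has no child in $\mathcal G[R]$.

This implies the theorem. Every edge between $Z$ and the rest of $R$ that has a count endpoint then points into $Z$ in both graphs.

The marginal on $R$ has a representation on $\mathcal G'[R]$. The induced graphs are Markov equivalent, so the marginal also factorizes along $\mathcal G[R]$. By induction, each count in $R$ retains all its parents in $\mathcal G$, and hence its kernel. An ordinal node in $R$ has lost only ordinal parents. Its factor is its kernel averaged over a bounded shift of the predictor, so it is banded in each count parent.

Suppose that $Z$ is a count with a child in $\mathcal G[R]$. Proposition 1 gives an auto-Poisson star. Its nodes are counts and have lost no parents, so it is a star of $\mathcal G$. This is a contradiction.

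Suppose that $Z$ is ordinal, and let $N$ be its last count child in a topological order of $\mathcal G[R]$. Fix the predecessors of $N$ other than $Z$. Then $N$ given $Z$ is a count kernel.

The skeletons agree, so $N$ is a parent of $Z$ in $\mathcal G'$, and every other count parent of $Z$ in $\mathcal G'$ has been fixed. Hence $Z$ given $N$ is an ordinal kernel with nonzero weight, averaged over ordinal variables only. It is therefore banded, contradicting Lemma 3. □

### F. Proof of Theorem 4

We first show that if $\mathbb P$ is a pointwise limit of laws in $\mathcal K_m(\mathcal H)$, then it has a representation on $\mathcal H$. Pass to a subsequence along which the weights and thresholds converge, the links converge uniformly, and the frailty laws converge weakly on $[0,\infty]$. The limiting links remain in $\mathcal F_m$.

The function $\mathrm{Poi}(y;ue^\eta)$, extended by $0$ at $u=\infty$, is bounded and continuous. So $\mathbb P$ is the product of the limiting factors. No frailty has mass at $\infty$, because $\mathbb P$ has total mass one. No frailty is identically zero, because $\mathbb P$ is positive. This gives the representation.

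Choose $m_0$ with $\mathbb P\in\mathcal K_{m_0}(\mathcal G)$. Enumerate the countable sample space and apply the Dvoretzky–Kiefer–Wolfowitz inequality [20], which bounds by $2e^{-2nt^2}$ the probability that the empirical distribution function errs by more than $t$. Almost surely, $\|\hat{\mathbb P}_n-\mathbb P\|_\infty\le n^{-1/3}/2$ for all large $n$.

For such $n$, the minimum in (5) is at most $(m_0+\frac12)n^{-1/3}$. So the minimizing $m$ is at most $m_0$, and $\mathbb P$ lies within $(m_0+1)n^{-1/3}$ of $\mathcal K_{m_0}(\hat{\mathcal G}_n)$. For every $\mathcal H$ on which $\mathbb P$ has no representation, the distance from $\mathbb P$ to $\mathcal K_{m_0}(\mathcal H)$ is positive. There are finitely many DAGs, so each such $\mathcal H$ is eventually excluded. □
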